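# ACCELERATION OF CONTINUOUS LINEARIZATION METHODS: CONSTANT VERSUS PERIODIC COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether raising the order of a continuous projection-gradient or linearization method makes it faster, the rate being measured against the stiffness of the equation. For strongly convex problems with condition number $\kappa$ on convex sets, no method with constant coefficients has a worst-case rate above $C/\kappa$, where $C$ does not depend on the order. A fourth-order method with sinusoidal coefficients has a rate of order $1/\sqrt\kappa$, and keeps it when the right-hand side is sampled with a fixed step. For linearized nonlinear constraints, acceleration is proved under a linear error bound, for a small step and a slow start near the feasible set. For such starts, under Slater's condition and for a bounded feasible set, an accelerated regularizing operator is obtained.

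**Keywords:** Continuous linearization method, projection-gradient method, acceleration, periodic coefficients, regularization.

## 1. INTRODUCTION

Let $U_0$ be a closed convex subset of a real Hilbert space $H$, and let $J,g_1,\dots,g_m$ be convex functions on $H$. The gradient $J'$ is Lipschitz with constant $L$, and the gradients $g_i'$ with constant $L_g$. We deal with the problem

$$J(u)\to\inf,\qquad u\in U=\{u\in U_0:\ g_i(u)\le0,\ i=1,\dots,m\}, \tag{1}$$

which is assumed to have a solution $u_*$. We write $J_*=J(u_*)$, and $P_K$ for the projection on a set $K$. For $\gamma>0$ put

$$Z(u)=P_{U(u)}[u-\gamma J'(u)],\qquad U(u)=\{z\in U_0:\ g_i(u)+\langle g_i'(u),z-u\rangle\le0,\ i=1,\dots,m\}. \tag{2}$$

By convexity, $U\subseteq U(u)$. The continuous linearization method of order $n$ is the equation

$$\beta_n(t)u^{(n)}+\dots+\beta_1(t)u'+u=Z(u),\qquad t\ge0. \tag{3}$$

For $m=0$ it is the continuous projection-gradient method. This case covers affine constraints, which can be included in $U_0$.

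Projection methods of orders one and two go back to Antipin [2]. Operator versions of orders two and three are treated in [4], [8], and methods of order four in [11], [12]. Vasiljev, Nedić and Jaćimović [18] regularized the fourth-order linearization method. They recommend high order on the ground that it gives faster convergence, but they prove no rate. Our purpose is to find out whether high order does give faster convergence.

A linear change of time multiplies any rate by an arbitrary factor, so a rate has to be compared with the speed of the equation itself. We use the *stiffness*

$$S=\sup_{t\ge0}\ \max_{0\le j<n}\left|\frac{\beta_j(t)}{\beta_n(t)}\right|^{1/(n-j)},\qquad \beta_0=\Lambda=\max\{1,\gamma L\}. \tag{4}$$

If $\|u(t)-u_*\|=O(e^{-\rho t})$, the ratio $\rho/S$ does not depend on the unit of time. Let $J$ be $\mu$-strongly convex, $\kappa=L/\mu$ and $m=0$. For $\gamma=1/L$ the map $Z$ is a contraction with factor $1-1/\kappa$, so the first-order method gives $\rho/S=1/\kappa$. If $U=H$, the second-order method gives a ratio of order $1/\sqrt\kappa$ [19].

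In Section 2 we prove that constraints destroy this gain, and that no increase of the order restores it. With constant coefficients, $\rho/S\le C/\kappa$ in the worst case, for an absolute constant $C$.

In Section 3 we prove that the gain is restored by the fourth-order method

$$\left(1+\tfrac12\sin t\right)(u^{iv}+u'')+\tfrac14u'''+\eta u'=c\,[Z(u)-u], \tag{5}$$

where $c$ is a small absolute constant and $\eta=\sqrt{\gamma\mu}$. After division by $c$, this is an equation (3) with positive coefficients, and $S=1$ for the parameters used below. For $m=0$ it converges from all initial values at a rate of order $1/\sqrt\kappa$. For nonlinear constraints we obtain a rate of order $\sqrt{\gamma\mu}$ under an error bound and a smallness condition on $\gamma$ and the initial values. For $m=0$ and merely convex $J$, a decreasing $\eta$ gives an error $O(1/t^2)$ in the objective at an averaged point. Section 4 treats inexact data.

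The closest negative result for differential equations that we know is in [3]. There a linear example shows that a second-order equation with a general cocoercive operator needs strong damping. Our example has to come from a minimization problem and has to work for all orders. The alternative "slow on a quadratic, or a cycle" is taken from Goujaud, Taylor and Dieuleveut [7], who used it for the discrete unconstrained heavy-ball method. Cycles made of several harmonics appear for that method in [5], [15].

Accelerated equations for constrained problems are known when the velocity is allowed to enter the nonlinear term [10], [14]. Accelerated discrete methods with linearized constraints are known as well [13], [20]. Thus the new point in Section 3 is that the rate is reached within the family (3), whose right-hand side depends on the position alone. The oscillating coefficient produces, on average, the Hessian-driven damping of [1]. The idea that periodic coefficients can change the zeros of a linear system comes from vibrational control [9]. The slow parts of our Lyapunov functions follow [16], [19].

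## 2. METHODS WITH CONSTANT COEFFICIENTS

In this section $m=0$, $H=\mathbb R^4$, $0<\mu<L$, $\kappa=L/\mu$ and $h=\gamma L$. Put $p(s)=\beta_1s+\dots+\beta_ns^n$, with $\beta_2=0$ if $n=1$. Let $\Omega$ be the smallest modulus of a root of $p+\Lambda$. For $|s|>2S$ the leading term of $p+\Lambda$ exceeds the sum of the others in modulus, so $\Omega\le2S$.

**Theorem 1.** Suppose that

1) $n\ge1$, $\gamma>0$, and $\beta_1,\dots,\beta_n$ are real constants with $\beta_n\ne0$;

2) there is $\rho>0$ such that $\|u(t)-u_*\|=O(e^{-\rho t})$ for every trajectory of (3), every nonempty closed convex set $U$, and every $J\in C^\infty$ with $\mu I\le J''\le LI$.

Then $\beta_1>0$ and, with an absolute constant $C$,

$$\beta_1\rho\le\frac{2\kappa}{\kappa-1}\,\gamma\mu, \tag{6}$$

$$\beta_2h^2\le C\beta_1^2\Lambda\quad\text{if }\kappa\ge2312, \tag{7}$$

$$\rho\le C\Omega/\kappa\le2CS/\kappa. \tag{8}$$

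In the normalization $\beta_1=1$ of [18], the first-order method with $h\le1$ has the rate $\gamma\mu$. By (6), no order gains more than a factor close to two when $\kappa$ is large. Inequality (8) shows that the stiffness cannot be reduced instead. Since it involves the smallest root, it cannot be evaded by disregarding some fast linear modes.

**Proof.** We use the Hermite–Biehler theorem ([6], Ch. XV) in the following form. Let $q(s)=q_0+q_1s+q_2s^2+\cdots$ be a nonconstant real polynomial with $q_0>0$ and all roots in the open left half-plane. Then $q_1>0$ and

$$q(s)=q_0\prod_k(1+a_ks^2)+q_1s\prod_k(1+b_ks^2),\qquad a_1\ge b_1\ge a_2\ge b_2\ge\dots\ge0, \tag{9}$$

the products being finite. In particular, $\sum b_k\le\sum a_k=q_2/q_0$.

For $U=H$ and $\gamma J=\lambda\|u\|^2/2$, equation (3) is linear with characteristic polynomial $p+\lambda$. For $U=\{0\}$ the polynomial is $p+1$. Hence all roots of $p+\lambda$ satisfy $\operatorname{Re}s\le-\rho$ whenever $\lambda\in[\gamma\mu,h]\cup\{1\}$. In particular, $\beta_1>0$ and $\beta_2\ge0$.

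*Proof of (6).* Take $0<\sigma<\rho$ and $q(s)=p(s-\sigma)+h$. The polynomial $p+\gamma\mu$ is positive at zero and has no root in $[-\sigma,0]$, so $q_0>h-\gamma\mu>0$. Thus (9) applies. Put

$$A_0=q_0\Big[\prod(1+a_k\sigma^2)-1\Big],\qquad A_1=q_1\sigma\prod(1+b_k\sigma^2).$$

Then $A_0+A_1=h-q_0<\gamma\mu$ and

$$\sum b_k\sigma^2\le\sum a_k\sigma^2\le A_0/q_0\le1/(\kappa-1).$$

Differentiating (9), we obtain

$$\sigma\beta_1=\sigma q'(\sigma)\le2(q_0+A_0)\frac{A_0}{q_0}+A_1\Big(1+\frac{2A_0}{q_0}\Big)\le2(A_0+A_1)\Big(1+\frac{A_0}{q_0}\Big).$$

Letting $\sigma\to\rho$ gives (6).

*Proof of (7).* We may assume $\beta_2>0$. Put

$$(\lambda,A)=(1,\ h/34^2)\ \text{ if }h\le34,\qquad(\lambda,A)=(h,\ h/2)\ \text{ if }h>34.$$

Define $\omega>0$ by $\beta_2\omega^2=\lambda/16$. We show that if $\beta_1\omega\le\varepsilon h$, where $\varepsilon$ is a sufficiently small absolute constant, then some admissible problem has a nonconstant periodic trajectory. This contradicts 2). Hence $\beta_1\omega>\varepsilon h$, which gives (7) because $\lambda\le\Lambda$.

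Write $p(ij\omega)=-x_j+iy_j$ for $j=1,2$. Apply (9) to $p+\lambda$. The numbers $\theta_j=\sum a_kj^2\omega^2$ equal $1/16$ and $1/4$, and

$$1-\theta_j\le\prod(1-a_kj^2\omega^2)\le1-\theta_j+\theta_j^2/2.$$

Therefore, whatever the order,

$$\lambda/17\le x_j\le\lambda/4,\qquad x_2-x_1\ge\lambda/7,\qquad0\le y_j\le j\beta_1\omega\le j\varepsilon h. \tag{10}$$

In both cases of the definition of $(\lambda,A)$, it follows that

$$(x_j-A)(1-x_j)\ge\lambda^2/136,\qquad|1-A|\le\lambda,\qquad|1-x_j|\le\lambda,\qquad h\le34\lambda. \tag{11}$$

Identify $\mathbb R^4$ with $\mathbb C^2$. Fix once and for all a smooth compactly supported function $\Psi$ equal to $\operatorname{Im}(u_1^2\bar u_2)$ for $\|u\|\le2$. Define

$$\gamma J(u)=\frac A2\|u\|^2+B\Psi(u),\qquad B=\frac{(A-1)(y_1+2y_2)}{2(x_2-x_1)}.$$

By (10) and (11), $|B|\le18\varepsilon h$. For small $\varepsilon$, the eigenvalues of $\gamma J''$ therefore lie in $[A/2,2A]\subseteq[h/2312,h]$. Thus $J$ is admissible.

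Consider $u(t)=(e^{i\omega t},e^{2i\omega t})$. Since $\Psi'(u)=(2i\bar u_1u_2,-iu_1^2)$ along this curve, the components of $\gamma J'(u(t))$ are $(A+iB_j)e^{ij\omega t}$, where $B_1=2B$ and $B_2=-B$. Put

$$z=p(d/dt)u+u,\qquad\nu=u-\gamma J'(u)-z.$$

Their components are

$$z_j=(1-x_j+iy_j)e^{ij\omega t},\qquad\nu_j=(x_j-A-i(y_j+B_j))e^{ij\omega t}.$$

Hence $\nu_j\bar z_j=R_j+iI_j$, where

$$R_j=(x_j-A)(1-x_j)-y_j(y_j+B_j),\qquad I_j=-y_j(1-A)-B_j(1-x_j).$$

The choice of $B$ gives $I_1+2I_2=0$. By (10) and (11), $R_j\ge\lambda^2/136-O(\varepsilon^2\lambda^2)$ and $I_1=O(\varepsilon\lambda^2)$, with absolute constants. Thus $R_2\ge0$ and $R_1\ge|I_1|$ for small $\varepsilon$. For all $t$ and $\tau$ we then have

$$\begin{aligned}\langle\nu(t),z(t)-z(t+\tau/\omega)\rangle&=\sum_{j=1}^2\,[R_j(1-\cos j\tau)-I_j\sin j\tau]\\&=(R_1-I_1\sin\tau)(1-\cos\tau)+R_2(1-\cos2\tau)\ge0.\end{aligned}$$

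Let $U$ be the convex hull of the closed curve $z(\cdot)$, a compact set. The last inequality says that $\nu(t)$ is an outer normal to $U$ at $z(t)$. Hence $z=P_U[u-\gamma J'(u)]$, and $u$ is the required periodic trajectory.

*Proof of (8).* Since $\rho\le\Omega$, only $\kappa\ge2312$ needs attention. Formula (9) for $p+\Lambda$ gives

$$|p(s)|\le\Lambda(e^\theta-1)+\beta_1|s|e^\theta,\qquad\theta=\beta_2|s|^2/\Lambda.$$

If $|s|\le\sigma h/\beta_1$, then $\beta_1|s|\le\sigma\Lambda$, and $\theta\le C\sigma^2$ by (7). For a small absolute $\sigma$ this implies $|p(s)|<\Lambda$. Therefore $\Omega\ge\sigma h/\beta_1$, and (8) follows from (6). ∎

## 3. THE CONDITIONS FOR ACCELERATED CONVERGENCE

We treat (5) together with its sampled and perturbed versions. For $\Delta>0$ put $\bar t=\Delta\lfloor t/\Delta\rfloor$, and for $\Delta=0$ put $\bar t=t$. From now on, a bar over a function denotes its value at $\bar t$. Consider

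$$\beta(t)(u^{iv}+u'')+\tfrac14u'''+\eta u'=c\,[Z(\bar u)-\bar u+r],\qquad\beta(t)=1+\tfrac12\sin t, \tag{12}$$

where the perturbation $r=r(\bar t)$ is measurable. A trajectory is a $C^3$ function with locally absolutely continuous $u'''$ that satisfies (12) almost everywhere.

For $\Delta>0$, the map $Z$ is evaluated once in each sampling interval, and the equation is linear on that interval. For bounded $r$, a unique global trajectory exists if $\Delta>0$ or $m=0$. In the remaining case we assume existence, as in [18].

The initial values enter through

$$E_0=\gamma\,[J(P_Uu(0))-J_*]+\operatorname{dist}^2(u(0),U)+\sum_{j=1}^3\|u^{(j)}(0)\|^2.$$

**Theorem 2.** There are absolute positive constants $c,c_1,\varepsilon,C$ with the following property. Suppose that

1) for some $\mu\in(0,L]$,

$$J(x)-J_*\ge\tfrac\mu2\|x-u_*\|^2,\qquad x\in U; \tag{13}$$

2) either $m=0$, and we put $\chi=0$, or

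$$\operatorname{dist}(z,U)\le\Gamma\max\{0,g_1(z),\dots,g_m(z)\},\qquad z\in U_0, \tag{14}$$

and we put $\chi=\Gamma L_g$;

3) $\gamma L\le\varepsilon$, $\eta=\sqrt{\gamma\mu}$, $0\le\Delta\le c^2$, $\|r\|\le r_0$ almost everywhere on $[0,T]$, and

$$\chi\left(\sqrt{E_0}+\gamma\|J'(u_*)\|+r_0/\eta\right)\le\varepsilon. \tag{15}$$

Then every trajectory of (12) on $[0,T]$ satisfies

$$\eta\|u(t)-u_*\|+\operatorname{dist}(u(t),U)+\sum_{j=1}^3\|u^{(j)}(t)\|\le C\left(\sqrt{E_0}\,e^{-c_1\eta t}+\frac{r_0}\eta\right). \tag{16}$$

Condition (13) holds for a $\mu$-strongly convex $J$. If $m=0$, condition (15) is void, and $\gamma=\varepsilon/L$, $r=0$ give the rate $c_1\sqrt{\varepsilon/\kappa}$. With $\Delta=c^2$, the rate per gradient evaluation is also of order $1/\sqrt\kappa$. This matches the lower complexity bound for gradient methods ([13], §2.1).

If $m\ge1$, $r=0$ and the trajectory starts at rest in $U$, then $E_0=\gamma[J(u(0))-J_*]$. In this case (15) is an upper bound on $\gamma$ that does not involve $\mu$.

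**Proof.** We translate the origin to $u_*$ and put $\Phi=\gamma(J-J_*)$. The letter $C$ and the symbol $O$ denote absolute constants and bounds. They do not depend on $c$ until $c$ is fixed at the end of Step 3. We take $c\le1/8$ and $\varepsilon\le c^2$. For later use, note that Steps 1–3 do not use (13), and that they allow a variable $\eta$ with $|\eta'|\le\eta\le1$.

*Step 1. New variables.* Put

$$z=Z(\bar u),\qquad G=\bar u-z,\qquad\hat z=P_Uz,\qquad y=\beta u'''+(\tfrac14-\beta')u''+u'.$$

Since $1-\beta''=\beta$, equation (12) becomes

$$y'=c(r-G)-\eta u'. \tag{17}$$

The function $\varphi(t)=1+2\cos t$ satisfies

$$\beta(\varphi''+\varphi)+\tfrac14\varphi'=1,\qquad\beta\varphi'+(\tfrac14-\beta')\varphi=-\tfrac34-2\sin t. \tag{18}$$

The proof rests on the negative mean value of the second expression. For $\beta\equiv1$ we would have $\varphi\equiv1$ and the value $+\frac14$.

Define an averaged point $x(t)$ by

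$$x'=4(\hat z-\bar x),\qquad x(0)=P_Uu(0). \tag{19}$$

Since $4\Delta\le1$, it stays in $U$. Let $F(t)=\Phi(x(t))$ if $\Delta=0$. If $\Delta>0$, let $F$ be the piecewise linear interpolant of $\Phi(x(t))$ at the sampling times. Convexity gives

$$0\le\Phi(x)\le F,\qquad\bar F=\Phi(\bar x),\qquad F'\le4[\Phi(\hat z)-\bar F]. \tag{20}$$

Further, put

$$q=u-x-\tfrac14y,\qquad\xi=u''/c+\varphi q,\qquad\zeta=u'''/c+\varphi'q,$$

$$X=(\|\xi\|^2+\|\zeta\|^2)^{1/2},\qquad N=\|G-q\|,\qquad b=\|r\|+\eta\|u'\|/c,$$

$$M=N+X+b+\|q\|,\qquad K=N+X+b+c\|q\|.$$

Thus $\|G\|\le M$ and $cM\le K$. From (12) and (18) we obtain

$$u'-y=-c(\tfrac34+2\sin t)q+O(cX), \tag{21}$$

$$\xi'=\zeta+\varphi q',\qquad\zeta'=-\xi-\frac{\zeta}{4\beta}+\varphi'q'+\frac1\beta\Big(q-G+r-\frac\eta cu'\Big). \tag{22}$$

*Step 2. Consequences of the projection.* Until Step 5 we work on a time interval where

$$\chi\,(\|G\|+\gamma\|J'(\hat z)\|)\le c^2. \tag{23}$$

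Since $z\in U(\bar u)$, we have $g_i(z)\le\frac12L_g\|G\|^2$. Hence $\|\hat z-z\|\le\frac12\chi\|G\|^2$. For $v\in U\subseteq U(\bar u)$, the projection inequality reads $\langle G-\gamma J'(\bar u),z-v\rangle\ge0$. Also,

$$J(z)-J(v)\le\langle J'(\bar u),z-v\rangle+\tfrac L2\|G\|^2,\qquad J(\hat z)-J(z)\le\|J'(\hat z)\|\,\|\hat z-z\|.$$

Together with (23) and $\gamma L\le c^2$, these inequalities give

$$\|\hat z-z\|\le c^2\|G\|,\qquad\Phi(\hat z)-\Phi(v)\le\langle G,z-v\rangle+c^2\|G\|^2,\quad v\in U. \tag{24}$$

Next we show that

$$x'=y+4(q-G)+e,\qquad\|e\|\le Cc^2M. \tag{25}$$

By (19), $e=4(\hat z-z)+4(\bar u-u)-4(\bar x-x)$, so for $\Delta=0$ the claim follows from (24).

Let $\Delta>0$. On $[\bar t,t]$ the quantities $x',G,r$ are constant. There the vector $(\eta u',u'',u''')$ solves a linear system with bounded coefficients and forcing $O(cM(t))$. At time $t$ this vector is itself $O(cM(t))$. Hence $u''=O(cM(t))$ on all of $[\bar t,t]$, and

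$$\bar u-u=-(t-\bar t)u'+O(c^2M),\qquad\bar x-x=-(t-\bar t)x'.$$

By (21), $u'-x'=O(M)-e$. Consequently $\|e\|\le Cc^2M+4c^2\|e\|$, which proves (25).

Taking $v=\bar x$ in (24) and using (20) and (25), we get

$$F'\le\langle G,x'\rangle+8c^2\|G\|^2\le\langle G,y\rangle+4\langle G,q-G\rangle+Cc^2\|G\|M. \tag{26}$$

Taking $v=0$, we get $\frac14F'+\bar F\le\langle G,\bar u\rangle$. Here $\|\bar u-u\|\le C(\|y\|+M)$. Moreover, $F-\bar F=(t-\bar t)F'\le C\|G\|(\|y\|+M)$ by (26). Therefore

$$\tfrac14F'+F\le\langle G,u\rangle+C\|G\|(\|y\|+M). \tag{27}$$

*Step 3. The fast variables.* Substitution of (17), (21) and (25) into $q'=u'-x'-\frac14y'$ gives

$$q'=4(G-q)-c(\tfrac12+2\sin t)q+O(cK). \tag{28}$$

Let $W=X^2+\frac16\langle\xi,\zeta\rangle$. Since $\frac16\le\frac1{4\beta}\le\frac12$, the terms $\zeta$ and $-\xi-\zeta/(4\beta)$ in (22) contribute at most $-\frac18X^2$ to $W'$. Using (28) for the other terms, we find for small $c$ that

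$$W'\le-\tfrac18X^2+CX(N+b+c\|q\|+cX)\le-\tfrac1{10}X^2+C(N^2+b^2+c^2\|q\|^2).$$

Now put

$$V=F+(\tfrac12-2c\cos t)\|q\|^2+\sqrt c\,W.$$

When $V$ is differentiated, the terms $\pm2c\sin t\,\|q\|^2$ cancel. By (26), (28) and $\|q'\|\le CK$,

$$V'\le\langle G,y\rangle-4N^2-\tfrac c2\|q\|^2+Cc\|q\|K+Cc^2M^2+\sqrt c\,W'.$$

We estimate $Cc\|q\|K$ by $\frac c8\|q\|^2+O(cK^2)$. The coefficients of $N^2$, $\|q\|^2$, $X^2$ and $b^2$ are then at most

$$-4+C\sqrt c,\qquad-\tfrac38c+Cc^2,\qquad-\tfrac1{10}\sqrt c+Cc,\qquad C\sqrt c,$$

respectively. Hence, for a sufficiently small absolute $c$,

$$V'\le\langle G,y\rangle-\tfrac c4Q+b^2,\qquad Q=N^2+\|q\|^2+X^2. \tag{29}$$

We fix such a $c$. The constants below may depend on it.

*Step 4. The slow variables.* Put

$$E=V+\frac\eta8F+\frac1{4c}\left(\|y\|^2+\|y+\eta u\|^2\right).$$

By (13) and (20), $\eta^2\|x\|^2\le2F$. Since $u=x+q+\frac14y$, we have

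$$C^{-1}\left(F+\|y\|^2+\|q\|^2+X^2+\eta^2\|u\|^2\right)\le E\le C\left(F+\|y\|^2+\|q\|^2+X^2\right). \tag{30}$$

These bounds do not use (23). In particular, $E(0)\le CE_0$, and the left-hand side of (16) is at most $C\sqrt E$.

By (17), the derivative of the last term of $E$ equals

$$\langle r-G,\,y+\tfrac\eta2u\rangle-\frac\eta{2c}\langle y,u'\rangle.$$

We add (29), and (27) multiplied by $\eta/2$. The terms $\langle G,y\rangle$ and $\langle G,u\rangle$ cancel. Since $\|G\|+\|u'-y\|\le C\sqrt Q$, we obtain

$$E'\le-\frac\eta2F-\frac\eta{2c}\|y\|^2-\frac c4Q+C\eta\sqrt Q\,(\|y\|+\sqrt Q+b)+b^2+Cr_0\sqrt E.$$

Here $b\le r_0+C\eta(\|y\|+\sqrt Q)$ and $\eta\le\sqrt\varepsilon$. For small $\varepsilon$, Young's inequality bounds the right-hand side by

$$-\frac\eta2F-\frac\eta{4c}\|y\|^2-\frac c8Q+Cr_0^2+Cr_0\sqrt E.$$

By (30), there is an absolute $c_1>0$ such that $E'\le-2c_1\eta E+Cr_0^2/\eta$. Thus

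$$E(t)\le CE_0e^{-2c_1\eta t}+Cr_0^2/\eta^2. \tag{31}$$

*Step 5. Verification of (23).* For $v\in U$ we have $\langle J'(u_*),v-u_*\rangle\ge0$. Convexity and the Lipschitz condition therefore give $\|J'(v)-J'(u_*)\|^2\le2L[J(v)-J_*]$. We apply this to $v=\bar x$, and use

$$\|\bar u-\bar x\|\le C\sqrt{E(\bar t)},\qquad\|\hat z-\bar x\|\le\|z-\bar x\|\le\|\bar u-\bar x\|+\gamma\|J'(\bar u)\|.$$

It follows, without using (23), that

$$\|G\|+\gamma\|J'(\hat z)\|\le C_2\left(\sqrt{E(\bar t)}+\gamma\|J'(u_*)\|\right)$$

with an absolute $C_2$. So (23), and with it (31), holds as long as the continuous function $C_2\chi(\sqrt E+\gamma\|J'(u_*)\|)$ has not exceeded $c^2$. If $\varepsilon$ is small, (15) and (31) show that this function is at most $c^2/2$ at $t=0$ and throughout such an interval. Hence it never reaches $c^2$, and (31) holds on $[0,T]$. This proves (16). ∎

Without the growth condition (13), a decreasing $\eta$ gives the accelerated rate for convex problems.

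**Theorem 3.** Let $c,\varepsilon$ be as in Theorem 2. Suppose that $m=0$, $r=0$, $\gamma L\le\varepsilon$, $0\le\Delta\le c^2$, and $\eta(t)=4/(t+t_0)$, where $t_0$ is a sufficiently large absolute constant. Then, for any initial values and any solution $u_*$, the point $x(t)\in U$ defined by (19) satisfies

$$J(x(t))-J_*\le\frac{C\,(E_0+\|u(0)-u_*\|^2)}{\gamma\,(t+t_0)^2}$$

with an absolute constant $C$.

**Proof.** Again let $u_*=0$. Since $\chi=0$, inequalities (27) and (29) hold for almost all $t$. Put $s=t+t_0$ and

$$Y=\frac1{2c}\left(\Big\|y+\frac2su\Big\|^2+\frac2{s^2}\|u\|^2\right),\qquad E=V+\frac F{2s}+Y.$$

Then $\|y\|+\|u\|/s\le C\sqrt E$. By (17),

$$Y'=-\Big\langle G,y+\frac2su\Big\rangle-\frac2sY-\frac{\|y\|^2}{cs}-\frac2{cs}\Big\langle y+\frac us,\,u'-y\Big\rangle.$$

We add (29), and (27) multiplied by $2/s$. Since $b\le C(\sqrt E+\sqrt Q)/s$, we get

$$E'\le-\frac2s(F+Y)-\frac c4Q+\frac Cs\sqrt Q\,(\sqrt E+\sqrt Q)+\frac C{s^2}E.$$

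Also $E\le F+Y+CQ+E/(2s)$. For large $t_0$, the term $-cQ/4$ absorbs all other multiples of $Q$, and so $E'\le(-2/s+C/s^2)E$. Therefore $s^2E(t)\le Ct_0^2E(0)$. It remains to use $\Phi(x)\le E$ and $E(0)\le C(E_0+\|u(0)\|^2)$. ∎

## 4. THE STOPPING CRITERION

We return to the ill-posed setting of [18]. The function $J$ is only convex, and $u_*$ now denotes the solution of least norm. The available data are arbitrary maps $g_{i\delta},g'_{i\delta},J'_\delta$ such that, for all $u\in H$ and all $i$,

$$\begin{gathered}|g_{i\delta}(u)-g_i(u)|\le\delta(1+\|u\|^2),\\ \|J'_\delta(u)-J'(u)\|\le\delta(1+\|u\|),\qquad\|g'_{i\delta}(u)-g_i'(u)\|\le\delta(1+\|u\|).\end{gathered} \tag{32}$$

Let $U_\delta(u)$ be the set in (2) formed with these data. For $0<\alpha\le1$ put

$$Z_\delta(u)=P_{U_\delta(u)}[u-\gamma(J'_\delta(u)+\alpha u)],$$

and put $Z_\delta(u)=u$ if $U_\delta(u)$ is empty. Let $w(t)$ be the trajectory of (12) with $Z_\delta$ in place of $Z$, and with $r=0$, $\eta=\sqrt{\gamma\alpha}$, $\Delta=c^2$. It starts at a point $w(0)$ with zero derivatives, and is stopped at the moment

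$$t(\delta)=\frac{\ln(1/\alpha)}{c_1\sqrt{\gamma\alpha}},\qquad\alpha=\alpha(\delta). \tag{33}$$

This takes $O(\alpha^{-1/2}\ln(1/\alpha))$ evaluations of the data. Denote by $v_\alpha$ the minimizer on $U$ of the Tikhonov function $T_\alpha=J+\frac\alpha2\|\cdot\|^2$. It is known that $\|v_\alpha-u_*\|\to0$ as $\alpha\to0$ [17].

**Theorem 4.** Suppose that

1) $U$ is bounded, and there is $u_c\in U_0$ with $g_i(u_c)<0$ for all $i$;

2) $\alpha(\delta)\to0$ and $\delta/\alpha^2(\delta)\to0$ as $\delta\to0$.

Then there is $\gamma_0>0$, depending only on the exact problem, with the following property. If $\gamma\in(0,\gamma_0]$ is fixed and $\operatorname{dist}(w(0),U)\le\gamma_0$, then for all small $\delta$ and all data satisfying (32),

$$\|w(t(\delta))-u_*\|\le\|v_\alpha-u_*\|+C'\left(\sqrt\alpha+\frac{\sqrt\delta}\alpha\right), \tag{34}$$

where $C'$ depends only on the exact problem and on $\gamma$. In particular, $w(t(\delta))\to u_*$ uniformly in the data, so the method defines a regularizing operator.

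**Proof.** Let $m\ge1$, $g=\max_ig_i$ and $\sigma=-g(u_c)$. For $z\in U_0$ with $g(z)>0$, the point $z_1=(\sigma z+g(z)u_c)/(\sigma+g(z))$ lies in $U$, and $z-z_1=g(z)(z_1-u_c)/\sigma$. Thus (14) holds with $\Gamma=\operatorname{diam}U/\sigma$.

We claim that, for small $\delta$,

$$\|Z_\delta(u)-Z(u)\|\le C'\sqrt\delta\quad\text{if }\operatorname{dist}(u,U)\le1, \tag{35}$$

where $Z$ is the exact map (2) for $T_\alpha$. For $m=0$ this is immediate. For $m\ge1$, the exact and the approximate linearized constraints differ at a point $z$ by at most $C'\delta(1+\|z\|)$. For small $\delta$, both are at most $-\sigma/2$ at $u_c$.

Let $z$ and $\tilde z$ be the projections of $a=u-\gamma T'_\alpha(u)$ on $U(u)$ and $U_\delta(u)$. They are bounded, since both sets contain $u_c$. Moving either projection towards $u_c$ by a fraction $C'\delta$ of the distance puts it into the other set. The projection inequalities therefore give

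$$\langle a-z,\tilde z-z\rangle\le C'\delta,\qquad\langle a-\tilde z,z-\tilde z\rangle\le C'\delta.$$

Their sum is $\|z-\tilde z\|^2\le2C'\delta$. Replacing $J'$ by $J'_\delta$ moves $a$ by at most $C'\delta$, and (35) follows.

Now apply Theorem 2 to $T_\alpha$, with $\mu=\alpha$, Lipschitz constant $L+1$, perturbation $r=Z_\delta(\bar w)-Z(\bar w)$ and $r_0=C'\sqrt\delta$. The functions $T_\alpha$ and their gradients are bounded on $U$ uniformly in $\alpha$. We can therefore choose $\gamma_0\le1$ so that

- $\gamma_0(L+1)\le\varepsilon$;
- the first two terms of (15) contribute at most $\varepsilon/2$;
- $C\sqrt{E_0}\le\frac12$ in (16).

Since $r_0/\eta\to0$, for small $\delta$ condition (15) holds and the right-hand side of (16) is at most $1$.

Suppose that $\operatorname{dist}(w,U)\le1$ at the sampling times $0,\Delta,\dots,j\Delta$. By (35), Theorem 2 applies on $[0,(j+1)\Delta]$ and gives the same bound at the next sampling time. By induction, (16) holds for all $t$, whence

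$$\|w(t)-v_\alpha\|\le C'\left(\alpha^{-1/2}e^{-c_1\sqrt{\gamma\alpha}\,t}+\sqrt\delta/\alpha\right).$$

Substitution of (33) gives (34). ∎

For comparison, the parameters exhibited in [18] are $\alpha(t)=(1+t)^{-a}$ with $a<2/5$. They reach the level $\alpha$ only after a time of order greater than $\alpha^{-5/2}$. On the other hand, [18] permits arbitrary initial values and unbounded sets, and its parameters do not depend on $\delta$.

## 5. CONCLUSION

Order alone does not accelerate the continuous projection-gradient and linearization methods. With constant coefficients, every order has at best the worst-case ratio of rate to stiffness of the first-order method, up to an absolute factor. With sinusoidal coefficients, the fourth-order projection-gradient method attains the optimal dependence on the condition number, and it does so with a sampling step independent of that number. The same method accelerates problems with linearized nonlinear constraints and inexact data, under the conditions of Theorems 2 and 4.

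Two questions remain open. We have not shown that four is the least order for which variable coefficients give acceleration. We also do not know whether the smallness condition (15) can be removed for nonlinear constraints.
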